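# Edge counts replace restricted strong convexity in Gaussian prediction when the true predictors form components of the predictor graph

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Collinearity; graph minors; low-degree polynomials; prediction; undirected graphs.

*MSC 2020:* Primary 62J07; secondary 62H22, 68Q17.

*Abstract:* Error bounds for sparse regression with a predictor graph assume that neighbours of true predictors are true predictors, and that the design has restricted strong convexity. For Gaussian predictors and prediction loss, we show that the first assumption makes the second unnecessary. Suppose that the $s$ true predictors span $e$ edges of an input graph, including all true edges among them. A polynomial-time estimator then has error $O(\sigma^2s\log p/n)$ once $n\ge C(s+e)\log p$, however ill-conditioned the unknown covariance is. With no input graph, $n\ge Cs\sqrt{s+e_0}\log p$ suffices, where $e_0$ counts true edges among the true predictors. Conversely, from any connected graph with a complete minor of order $h$ we construct problems whose signal is undetectable by polynomials of degree $O(\log p)$ when $h\to\infty$, $p\ge3s^3$ and $n=o(h^2\log p)$. This matches the first sample size in the worst case over graphs of a given maximum degree. The second is matched, up to a logarithm, only in a variant with vector-valued nodes.

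## 1. INTRODUCTION

Predictors that are linked in a network are often nearly collinear. Volumes of adjacent brain regions, for instance, may move together, while an outcome depends on a small contrast between them. With $p$ Gaussian predictors of which $s$ are relevant, best subset selection predicts well from order $s\log p$ observations whatever the covariance. Its running time, however, is of order $p^s$, and the usual convex substitutes can fail under collinearity.

Yu & Liu (2016) built the conditional independence graph of the predictors into a regression penalty. Stephenson, Ali & Darlington (2019) extended this to the doubly sparse estimator DSRIG, with the aim of tolerating false-positive edges; see also He, Ali & Darlington (2026). The DSRIG error bound uses two structural assumptions. Their (A2) says that every neighbour of a true predictor is a true predictor. Their (A5) is restricted strong convexity, and the bound diverges as its curvature constant tends to zero.

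Several works weaken conditions like (A5). Bühlmann et al. (2013) cluster predictors by canonical correlation before applying a group-LASSO. Their sufficient condition asks for correlations below the reciprocal of the number of active clusters, a level that sampling noise permits only when $n$ is at least of order $s^2$ in the worst case. Kelner et al. (2021) treat graphs of small treewidth. Kelner et al. (2024) treat covariances that rescaling can repair, using order $s^2\log p$ observations. Buhai (2025) allows collinearity among the irrelevant predictors, and Chandrasekaran, Meka & Stavropoulos (2025) treat random supports. Kelner et al. (2024) and Buhai, Ding & Tiegel (2024) give evidence that efficient methods need about $s^2$ observations in general. In their examples the true predictors form a clique.

Here we keep (A2), discard (A5), and show that sparsity of the graph brings the sample size well below $s^2$. If the input graph contains the true edges among the true predictors, it suffices to have order $\log p$ observations for each node and each input edge among them. The rest of the input graph is unrestricted. For example, if they span a bounded-degree expander, whose treewidth is of order $s$, then order $s\log p$ observations suffice. With no input graph, the same example needs only order $s^{3/2}\log p$. We also construct examples showing that the dependence on the number of edges cannot be improved by low-degree polynomial methods.

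Section 2 shows why DSRIG needs (A5) and defines the estimator. Section 3 gives its error bound, Section 4 gives the lower bounds, and Section 5 discusses what remains open. Assumptions are listed in Appendix A and proofs are in Appendix B.

## 2. METHODS AND MOTIVATION

Let $\mathbf Y=\mathbf X\beta+\epsilon$, where the $n$ rows of $\mathbf X$ are independent $N(0,\Sigma)$ vectors and $\epsilon\sim N(0,\sigma^2I_n)$. Write $\Omega=[\omega_{uv}]=\Sigma^{-1}$. Distinct nodes $u,v$ form a *true edge* if $\omega_{uv}\ne0$. Its *strength* is the absolute partial correlation $|\omega_{uv}|/\sqrt{\omega_{uu}\omega_{vv}}$. Put $\|b\|_\Sigma^2=b^T\Sigma b$, so that $\|\hat\beta-\beta\|_\Sigma^2$ is the excess prediction error on a new observation.

Let $J$ be an unknown set of $s$ nodes that contains the support of $\beta$ and has no true edge to its complement. Under (A2), $J$ can be the support itself. Both $\Omega$ and $\Sigma$ are then block diagonal with respect to $(J,J^c)$, but the two blocks are arbitrary.

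The analyst has an input graph $\hat G$, possibly empty. Counting only edges with both ends in $J$, let

- $e_0$ be the number of true edges;
- $e$ be the number of edges of $\hat G$;
- $f$ be the number of true edges missing from $\hat G$.

Throughout, $L=\log p$, and $c,C$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The vector $b_A$ agrees with $b$ on $A$ and vanishes elsewhere. The canonical correlation of disjoint sets $U,V$ is
$$\rho(U,V)=\|\Sigma_{UU}^{-1/2}\Sigma_{UV}\Sigma_{VV}^{-1/2}\|,$$
taken to be zero if either set is empty.

### 2.1. The Role of Restricted Strong Convexity

DSRIG minimizes $\|\mathbf Y-\mathbf Xb\|_2^2/(2n)$ plus $\lambda$ times
$$\min\Big\{\sum_i\big(\tau_i\|V^{(i)}\|_2+\xi\|V^{(i)}\|_1\big):\ \sum_iV^{(i)}=b,\ \operatorname{supp}V^{(i)}\subseteq\mathcal N_i\Big\}.$$
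Here $\mathcal N_i$ is node $i$ with its neighbours. For $n<p$ the weights are $\tau_i=|\mathcal N_i|^{1/2}/|\hat c_i|$, where $\hat c_i$ is the sample covariance of predictor $i$ with the response.

A familiar counterexample for the LASSO also applies to this penalty. Let $Z,W,X_3,\dots,X_p$ be independent standard normal variables, and set
$$X_1=\sqrt{1-t^2}\,Z+tW,\qquad X_2=\sqrt{1-t^2}\,Z-tW,\qquad Y=W+\epsilon.$$
The true graph has one edge and (A2) holds. Give DSRIG this graph, and suppose $n\le p-2$. Columns $3,\dots,n+2$ interpolate $\mathbf Y$ with a coefficient vector $b^\circ$ that does not depend on $t$. Comparing objective values gives, for all $\lambda>0$ and $\xi\ge0$,
$$\|\hat\beta\|_1\le\sqrt2\,(\tau_{\max}/\tau_{\min})\|b^\circ\|_1 .$$
The right side almost surely has a finite limit as $t\to0$. The prediction error is at least $\{1-t(\hat\beta_1-\hat\beta_2)\}^2$, which tends to 1, the error of the zero estimator. Removing (A5) therefore calls for a different estimator.

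### 2.2. Merging Predictors

Split the observations into four batches, numbered $0,\dots,3$, of size $m=\lfloor n/4\rfloor$. Let $S^{(r)}=\mathbf X^{(r)T}\mathbf X^{(r)}/m$, and let $\hat\rho$ be the canonical correlation computed from $S^{(0)}$. Put
$$\delta_k=11\sqrt{kL/m},\qquad k_*=\max\{k\in\mathbb Z_{\ge0}:\delta_k\le1/2\}.$$
For disjoint sets $A,B$, let $\partial_{AB}$ consist of the nodes of $A$ with a $\hat G$-neighbour in $B$. Define
$$C^{(r)}_{AB}=(S^{(0)}_{AA})^{-1/2}S^{(r)}_{AB}(S^{(0)}_{BB})^{-1/2},\qquad T_{AB}=\langle C^{(1)}_{AB},C^{(2)}_{AB}\rangle .$$
The statistic $T_{AB}$ is a cross-fitted version of Pillai's trace, in the spirit of the covariance tests of Chen, Zhang & Zhong (2010).

Call $\{A,B\}$ *eligible* if $|A|+|B|\le k_*$ and at least one of the following holds:

- (M1) $\hat\rho(\partial_{AB},\partial_{BA})>2\delta_{|\partial_{AB}|+|\partial_{BA}|}$;
- (M2) $\hat\rho(A,B)>2\delta_{|A|+|B|}$;
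- (M3) $T_{AB}>700\sqrt{|A||B|}\,L/m$.

Start from the partition into singletons. While some pair of cells is eligible, merge the first such pair in a fixed ordering of all pairs of sets. Denote the final partition by $\mathcal P$.

### 2.3. Estimation by the Group-LASSO

With $\lambda=13\sigma/\sqrt m$, let
$$\hat\beta\in\arg\min_b\Big\{\frac1{2m}\|\mathbf Y^{(3)}-\mathbf X^{(3)}b\|_2^2+\lambda\mathcal R(b)\Big\},\qquad \mathcal R(b)=\sum_{A\in\mathcal P}\sqrt{|A|+L}\;\|b_A\|_{S^{(0)}}.\tag{1}$$
The procedure uses polynomially many arithmetic operations and one convex program. It does not require $s$, $e$, $e_0$ or $f$.

Clustering by canonical correlation and then using a penalty of this form is the proposal of Bühlmann et al. (2013), and (M2) is essentially their rule. The smaller sample sizes come from (M1), (M3) and the analysis below.

## 3. ESTIMATOR PROPERTIES

When merging stops, the remaining correlations are individually too small to detect. An incoherence argument would add them over all pairs of cells, which costs order $s^2$ observations. Section 3.1 shows that only pairs joined by a true edge need to be counted. Section 3.2 derives the error bound.

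### 3.1. Properties of the Partition

The first result is deterministic and places no condition on the covariance within a cell.

**Lemma 3.1.** *Assume (B1) and (B2), and let $\mathcal Q$ be a partition of $J$. For distinct $A,B\in\mathcal Q$, let $U_{AB}\subseteq A$ contain every node of $A$ that has a true neighbour in $B$. Summing over ordered pairs, put*
$$\eta^2=\sum_{A\ne B}\rho(U_{AB},U_{BA})^2 .$$
*If $\eta\le1/6$, then*
$$\sum_{A\in\mathcal Q}\|b_A\|_\Sigma^2\le\tfrac43\|b\|_\Sigma^2\quad\text{for all }b\in\mathbb R^p,\tag{2}$$
*and every true edge between different cells has strength at most $2\eta$.*

Inequality (2) supplies the curvature that (A5) would otherwise have to assume. The next lemma shows that $\mathcal R$ decomposes over $J$ and $J^c$, however many false edges join them.

**Lemma 3.2.** *Assume (B1)–(B3) and $k_*\ge s$. With probability at least $1-C/p$, every cell of $\mathcal P$ lies in $J$ or in $J^c$.*

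Define
$$\Lambda=\min\big\{\,s+e+sf,\ \ s\sqrt{s+e_0}\,\big\}.\tag{3}$$

**Lemma 3.3.** *Assume (B1)–(B3). There are absolute constants $C_1,C_2$ such that, if $n\ge C_1\Lambda L$, then with probability at least $1-C/p$ the cells of $\mathcal P$ inside $J$ partition $J$ and admit sets $U_{AB}$ as in Lemma 3.1 with $\eta^2\le C_2\Lambda L/n$.*

The first term in (3) arises because (M1) compares only the endpoints of input edges. Without those endpoints, whole cells must be compared. The noise in $\hat\rho(A,B)^2$ grows like $|A|+|B|$, but the noise in $T_{AB}$ grows like $\sqrt{|A||B|}$, and the latter sums to at most $s\sqrt{e_0}$ over adjacent cells. Since the cells depend on the data, the proof controls the sum of these statistics uniformly over all partitions of $J$.

### 3.2. Finite Sample Error Upper Bound

**Theorem 3.4.** *Assume (B1)–(B3). There are absolute constants $C_3,C_4$ with the following property. Let $q\le s$ be the number of connected components of the graph on $J$ formed by the true edges of strength greater than $C_4\sqrt{\Lambda\log p/n}$. If $n\ge C_3\Lambda\log p$, then with probability at least $1-C/p$ every solution of (1) satisfies*
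$$\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2\,\frac{s+q\log p}{n}.\tag{4}$$

No eigenvalue of $\Sigma$ appears in the theorem. The bound is always $O(\sigma^2s\log p/n)$, which is the minimax order already for $\Sigma=I$, empty $\hat G$ and $p\ge s^2$ (Raskutti, Wainwright & Yu, 2011).

Suppose that $J$ is a union of $a$ true neighbourhoods of size at most $d^{\max}$, and that its true edges exceed the strength threshold. Then $q\le a$, and (4) is $O(\sigma^2a(d^{\max}+\log p)/n)$. This is the rate in Theorem 3.7 of Stephenson, Ali & Darlington (2019), without its curvature, singular value and weight factors. Their theorem concerns coefficient error for a fixed design. A coefficient bound follows from (4) on dividing by $\lambda_{\min}(\Sigma)$.

The same proof covers two variants.

**Corollary 3.5.** *Assume (B1)–(B3).*

*(i) Suppose that $s$ is known. Limit cells to size $s$, and apply the test in (M1) to all subsets $U\subseteq A$, $V\subseteq B$. This multiplies the cost of merging by at most $2^s$ and uses no input graph. Theorem 3.4 then holds with $\Lambda=s+e_0$.*

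*(ii) Suppose that the predictors are divided into known groups of size at most $s$, that $J$ is a union of groups, and that $g$ pairs of groups in $J$ are joined by a true edge. If merging starts from the groups, Theorem 3.4 holds with $\Lambda=s\sqrt{s+g}$.*

## 4. LOWER BOUNDS

Best subset selection needs only order $s\log p$ observations, so any further cost must be computational. We use the low-degree framework (Hopkins, 2018; Kunisky, Wein & Bandeira, 2019). The results below are unconditional statements about polynomials. Failure at degrees much larger than $\log p$ is standard evidence against polynomial-time algorithms, but is not a proof against them.

**Definition 4.1.** For laws $P_0,P_1$ of $(\mathbf X,\mathbf Y)$, let
$$\operatorname{Adv}_D=\sup_F\frac{|E_{P_1}F-E_{P_0}F|}{\sqrt{\operatorname{Var}_{P_0}F}},$$
where $F$ ranges over nonconstant polynomials of degree at most $D$ in the data.

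In both constructions, $Y$ is standard normal and independent of the predictors under $P_0$. The law $P_1$ is a mixture of regression models with $\|\beta\|_\Sigma^2=\sigma^2=1/2$. An estimator with error at most $1/8$ leaves Gaussian residuals of variance at most $5/8$ on new data under $P_1$. Under $P_0$ their variance is at least 1. Thus accurate prediction yields a reliable test using $O(\log p)$ further observations.

### 4.1. Complete Minors Among the True Predictors

Let $H$ be a connected graph on $s$ nodes with a complete minor of order $h\ge2$. Equivalently, its nodes can be partitioned into connected sets $V_1,\dots,V_h$ such that the set $E_{ij}$ of edges between $V_i$ and $V_j$ is nonempty for all $i\ne j$. With $\theta=48^2s^9$, and writing ave for an average, define
$$Q_i(x)=\theta\sum_{uv\in H[V_i]}(x_u-x_v)^2+\operatorname*{ave}_{u\in V_i}x_u^2,$$
$$Q(x)=\sum_iQ_i(x)+\sum_i\operatorname*{ave}_{u\in V_i}x_u^2+2\sum_{i<j}\operatorname*{ave}_{uv\in E_{ij}}x_ux_v .$$

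Take $r=\lfloor p/s\rfloor$ copies of each $V_i$. The input graph has the edges of $H[V_i]$ within each copy. For each $uv\in E_{ij}$, it also joins every copy of $u$ to every copy of $v$. Any leftover predictors are isolated and standard normal.

Under $P_0$, the copies are independent, with densities proportional to $\exp(-Q_i/2)$. Under $P_1$, one copy of each $V_i$ is chosen uniformly and independently, once for the whole sample, and $J$ is their union. The predictors in $J$ have density proportional to $\exp(-Q/2)$. The others are independent of them and distributed as under $P_0$. Set $\beta_u=b/|V_i|$ on the chosen copy of $V_i$ and $\beta_u=0$ outside $J$, with $b>0$ such that $\|\beta\|_\Sigma^2=1/2$.

When each $V_i$ is a single node, this is a negatively spiked model like those of Kelner et al. (2024) and Buhai, Ding & Tiegel (2024). Passing from a minor to a graph through strongly coupled nodes is an idea that Kelner et al. (2021) used against the preconditioned LASSO.

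**Theorem 4.2.** *Let $p\ge3s^3$. Every model in $P_1$ satisfies (B1)–(B3) with $J=\operatorname{supp}\beta$. The input graph contains the true graph, and both induce $H$ on $J$. If*
$$D(n+D)\le h^2(\log p)^2/162,$$
*then $\operatorname{Adv}_D^2\le1/(p^{1/6}-1)$.*

**Corollary 4.3.** *Let $s\ge16$, $3\le d<s$ and $p\ge3s^3$. There are problems of the above form whose true graph has maximum degree at most $d$ and for which the following hold.*

*(i) The estimator (1) has error at most $1/8$, with probability at least $1-C/p$, when $n\ge Csd\log p$.*

*(ii) If $s\to\infty$ and $n=o(sd\log p)$, then $\operatorname{Adv}_D\to0$ for some $D$ with $D/\log p\to\infty$.*

Hence the sample size $(s+e)\log p$ has the right worst-case order in this framework, including its logarithm, from bounded degree up to complete graphs.

### 4.2. Vector-Valued Nodes

**Theorem 4.4.** *Let $s=hk$ with integers $h\ge2$, $k\ge1$, and let $p\ge3s^3$. There is a mixture $P_1$ of models as in Corollary 3.5(ii), with $J$ a union of $h$ groups of size $k$, such that, for $P_0$ standard Gaussian,*
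$$D(n+D)\le sh(\log p)/9\quad\text{implies}\quad\operatorname{Adv}_D^2\le1/(p^{1/6}-1).$$

For $h\ge\sqrt s$, Corollary 3.5(ii) needs order $sh\log p$ observations. Theorem 4.4 rules out polynomials of logarithmic degree when $n+\log p=o(sh)$. Taking $h=k$ shows that the exponent $3/2$ is sharp in this framework for vector-valued nodes with $g\le s$.

## 5. DISCUSSION AND FUTURE WORK

For Gaussian predictors under (A2), efficient prediction needs no control of collinearity. In the sufficient sample size (3), each input edge inside $J$ contributes order $\log p$ observations, and each missing true edge contributes order $s\log p$. No errors in the input graph can raise the requirement above order $s\sqrt{s+e_0}\log p$.

Two gaps remain. For a particular graph $H$, the upper bound involves its number of edges, while the lower bound involves the square of the order of its largest complete minor. These agree in the worst case but not for every graph. Also, for scalar nodes, $e_0=O(s)$ and no input graph, we do not know whether the exponent $3/2$ can be lowered in polynomial time.

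The proofs use (A2) in an essential way and do not cover its violation. The thresholds were chosen for ease of proof and would need calibration before use on data.

## APPENDIX A: Assumptions

**(B1)** The rows of $\mathbf X$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown, and $p\ge3$. The errors are independent $N(0,\sigma^2)$, independent of $\mathbf X$, and $\sigma>0$ is known.

**(B2)** A set $J$ of size $s\ge1$ contains the support of $\beta$, and $\Omega_{JJ^c}=0$.

**(B3)** The input graph $\hat G$ is fixed, or is obtained from independent data on which we condition.

## APPENDIX B: Proofs

We use four standard facts (Davidson & Szarek, 2001; Boucheron, Lugosi & Massart, 2013; Gordon, 1988). Let $G$ be an $m\times k$ standard Gaussian matrix and $W=G^TG/m-I$.

- **(F1)** For $k\le m$, all singular values of $G$ are within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$. Also $E\|G\|\le\sqrt m+\sqrt k$.
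- **(F2)** A 1-Lipschitz function of $G$ exceeds its mean by more than $t$ with probability at most $\exp(-t^2/2)$. The same holds for its median.
- **(F3)** For fixed symmetric $M$ and $0<x\le m$, $|\langle M,W\rangle|\le C\|M\|_F\sqrt{x/m}$ with probability at least $1-2\exp(-x)$.
- **(F4)** For a subset $\mathcal T$ of the unit sphere, $\inf_{u\in\mathcal T}\|Gu\|_2\ge\sqrt{m-1}-w(\mathcal T)-t$ with probability at least $1-\exp(-t^2/2)$. Here $w(\mathcal T)=E\sup_{u\in\mathcal T}\langle\zeta,u\rangle$ for standard Gaussian $\zeta$.

Let $\mathcal E_r$ be the event that
$$\|\Sigma_{UU}^{-1/2}S^{(r)}_{UU}\Sigma_{UU}^{-1/2}-I\|\le\delta_{|U|}\quad\text{whenever }1\le|U|\le k_* .\tag{5}$$
Applying (F1) with $t=\sqrt{6|U|L}$ and summing over $U$ gives $P(\mathcal E_r^c)\le3p^{-2}$.

Let $U,V$ be disjoint with $k=|U|+|V|\le k_*$. On $\mathcal E_0$, unit-variance combinations of $U$ and of $V$ have sample variances in $[1/2,3/2]$, and their sample covariance is within $\delta_k$ of the true one. Therefore
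$$\rho(U,V)=0\ \Rightarrow\ \hat\rho(U,V)\le2\delta_k,\qquad \hat\rho(U,V)\le2\delta_k\ \Rightarrow\ \rho(U,V)\le4\delta_k.\tag{6}$$

### B.1. Proof of Lemma 3.1

The argument combines uniqueness in covariance selection (Dempster, 1972) with a fixed-point argument like that of Ravikumar et al. (2011), carried out in a block norm.

Let $\Phi$ be block diagonal with blocks $\Sigma_{AA}$, $A\in\mathcal Q$, and put $R=\Phi^{-1/2}\Sigma_{JJ}\Phi^{-1/2}$. By (B2),
$$\Theta:=R^{-1}=\Phi^{1/2}\Omega_{JJ}\Phi^{1/2}.$$
Let $\Pi_{AB}$ be the orthogonal projection of $\mathbb R^A$ onto $\Sigma_{AA}^{1/2}\mathbb R^{U_{AB}}$. Since $\Omega_{AB}$ is supported on $U_{AB}\times U_{BA}$,
$$\Theta_{AB}=\Pi_{AB}\Theta_{AB}\Pi_{BA},\qquad\|\Pi_{AB}R_{AB}\Pi_{BA}\|=\rho(U_{AB},U_{BA}).$$
On symmetric matrices, let $\mathsf P$ keep the diagonal blocks and replace each other block $M_{AB}$ by $\Pi_{AB}M_{AB}\Pi_{BA}$. This is an orthogonal projection for the Frobenius inner product. Its range contains $I$ and $\Theta$.

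Define $\|M\|_\#=(\sum_{A,B}\|M_{AB}\|^2)^{1/2}$. This norm dominates the operator norm. It is submultiplicative, because the block norms of a product are bounded entrywise by the product of the matrices of block norms. The map $\mathsf P$ does not increase it, and $\|\mathsf P(R-I)\|_\#=\eta$.

On the compact convex set $\{N=\mathsf PN:\|N\|_\#\le2\eta\}$, consider the continuous map
$$N\mapsto-\mathsf P(R-I)+\mathsf P\sum_{j\ge2}(-N)^j .$$
Its values have norm at most $\eta+4\eta^2/(1-2\eta)\le2\eta$. By Brouwer's theorem it has a fixed point $N$. Then $\Theta'=I+N$ is positive definite, and the fixed-point equation says that $\mathsf P(\Theta'^{-1})=\mathsf PR$.

Since $\Theta'-\Theta$ lies in the range of $\mathsf P$,
$$0=\langle\Theta'-\Theta,\ \Theta^{-1}-\Theta'^{-1}\rangle=\sum_i\frac{(\mu_i-1)^2}{\mu_i},$$
where $\mu_i>0$ are the eigenvalues of $\Theta^{-1/2}\Theta'\Theta^{-1/2}$. Hence $\Theta=\Theta'$ and $\|\Theta-I\|_\#\le2\eta\le1/3$. It follows that $R\succeq\frac34I$. This proves (2), because $\|b_J\|_\Sigma\le\|b\|_\Sigma$ by (B2).

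Finally, let $y_u$ be column $u$ of $\Phi^{-1/2}$, so that $\omega_{uv}=y_u^T\Theta y_v$. Since $\Theta_{AA}\succeq R_{AA}^{-1}=I$, we have $\omega_{uu}\ge\|y_u\|_2^2$. For $u,v$ in different cells,
$$|\omega_{uv}|\le2\eta\|y_u\|_2\|y_v\|_2\le2\eta\sqrt{\omega_{uu}\omega_{vv}}.\qquad\blacksquare$$

### B.2. Proof of Lemma 3.2

Call $(A,B)$ a *cross pair* if $A\subseteq J$, $B\subseteq J^c$ and $|A|+|B|\le k_*$. On $\mathcal E_0$, (6) shows that no cross pair satisfies (M1) or (M2).

To treat (M3), run the merging procedure separately on $J$ and on $J^c$, with unchanged thresholds. Let $\mathcal A$ and $\mathcal B$ be the families of all cells that appear in these runs. Each has at most $2p$ members. Eligibility of a pair depends only on its own columns, and the ordering of pairs is fixed. By induction, the full run therefore interleaves the two separate runs until its first cross merger. It suffices to show that no cross pair in $\mathcal A\times\mathcal B$ satisfies (M3).

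Replace $\mathbf X_J^{(2)}$ by $O\mathbf X_J^{(2)}$, where $O$ is an independent uniform $m\times m$ orthogonal matrix. By (B1) and (B2), this preserves the joint law of the predictors. It also leaves $S^{(2)}_{JJ}$ and $S^{(2)}_{J^cJ^c}$ unchanged, and hence $\mathcal A$ and $\mathcal B$. Condition on the unrotated data, assumed to lie in $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$.

For a cross pair, $\|C^{(1)}_{AB}\|\le2\delta_{|A|+|B|}$. This matrix has rank at most $\min(|A|,|B|)$, so
$$\|C^{(1)}_{AB}\|_F^2\le968|A||B|L/m .$$
The matrices $Z_A=\mathbf X^{(2)}_A(S^{(0)}_{AA})^{-1/2}$ and $Z_B$, defined likewise, have squared operator norms at most $3m$. After rotation,
$$T_{AB}=\langle O,M\rangle,\qquad M=Z_BC^{(1)T}_{AB}Z_A^T/m,\qquad\|M\|_F\le3\|C^{(1)}_{AB}\|_F .$$

We bound $\langle O,M\rangle$ by a standard Gaussian comparison (Tropp, 2012). In the polar decomposition $G=O|G|$ of a square Gaussian matrix, the factors are independent and $E|G|=\alpha I$ for some $\alpha$. By the Cauchy–Schwarz inequality and (F1),
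$$m^2-1\le(E\|G\|_F)^2\le E\operatorname{tr}|G|\cdot E\|G\|\le2\alpha m^{3/2},$$
so $\alpha\ge\sqrt m/3$. Jensen's inequality gives $E\exp(u\alpha\langle O,M\rangle)\le\exp(u^2\|M\|_F^2/2)$ for all real $u$. Thus, with probability at least $1-p^{-3}$,
$$T_{AB}\le3\sqrt{6L/m}\,\|M\|_F\le700\sqrt{|A||B|}\,L/m .$$
A union bound over at most $4p^2$ pairs completes the proof. $\blacksquare$

### B.3. Proof of Lemma 3.3

Choose $C_1$ so that $m\ge484\Lambda L$, which implies $k_*\ge s$. Work on $\mathcal E_0$ and the event of Lemma 3.2. No two final cells in $J$ are eligible, and the size limit is not the reason. By (6), any two such cells satisfy
$$\rho(\partial_{AB},\partial_{BA})^2\le\frac{C(|\partial_{AB}|+|\partial_{BA}|)L}{m},\qquad\rho(A,B)^2\le\frac{C(|A|+|B|)L}{m}.\tag{7}$$

**Case 1: $\Lambda=s+e+sf$.** If all true edges between $A$ and $B$ are in $\hat G$, take $U_{AB}=\partial_{AB}$. Otherwise take $U_{AB}=A$. The quantity $|\partial_{AB}|+|\partial_{BA}|$ is at most twice the number of input edges between $A$ and $B$. There are at most $f$ pairs of the second kind. Hence (7) gives $\eta^2\le C(e+sf)L/m$.

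**Case 2: $\Lambda=s\sqrt{s+e_0}$.** Take $U_{AB}=A$ if a true edge joins $A$ and $B$, and $U_{AB}=\emptyset$ otherwise. We proceed in three steps.

*Step 1: a norm inequality.* Let $W=G^TG/m-I$ with $G$ standard Gaussian of size $m\times s$. Let $\mathsf K$ be a fixed linear map on symmetric matrices, with operator norm $\|\mathsf K\|$ and Hilbert–Schmidt norm $\|\mathsf K\|_{HS}$. We claim that, for $0<x\le m$, with probability at least $1-3\exp(-x)$,
$$\|\mathsf KW\|_F\le C\big(\|\mathsf K\|_{HS}+\|\mathsf K\|\sqrt x\big)/\sqrt m.\tag{8}$$

The covariance of $W$ on symmetric matrices is $2/m$ times the identity, so $E\|\mathsf KW\|_F^2=2\|\mathsf K\|_{HS}^2/m$. The set $\{\|G\|\le4\sqrt m\}$ has probability at least $1-2\exp(-2m)$. On this set, $G\mapsto\|\mathsf KW\|_F$ is Lipschitz with constant $8\|\mathsf K\|/\sqrt m$. Extend it to all $G$ with the same constant. By Markov's inequality, the extension has median at most $2\sqrt{2/m}\,\|\mathsf K\|_{HS}$. Now (F2) gives (8).

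*Step 2: a bound for all partitions.* For this step, condition only on batch 0. Fix a partition $\mathcal Q$ of $J$, and let $\mathcal F$ be its unordered pairs of cells joined by a true edge. Let $\hat\Phi$ be block diagonal with blocks $S^{(0)}_{AA}$. Put
$$\Gamma=\hat\Phi^{-1/2}\Sigma_{JJ}\hat\Phi^{-1/2},\qquad\Gamma_r=\hat\Phi^{-1/2}S^{(r)}_{JJ}\hat\Phi^{-1/2}=\Gamma^{1/2}(I+W_r)\Gamma^{1/2}\quad(r=1,2).$$
Here $W_1,W_2$ are independent copies of $W$.

Let $\mathsf M$ keep the blocks $(A,B)$ with $\{A,B\}\in\mathcal F$ and set the others to zero. Write $v=\|\mathsf M\Gamma\|_F$ and $\mathsf LW=\mathsf M(\Gamma^{1/2}W\Gamma^{1/2})$. Then
$$2\sum_{\mathcal F}T_{AB}=\langle\mathsf M\Gamma_1,\mathsf M\Gamma_2\rangle=v^2+\langle\mathsf L^*\Gamma,W_1+W_2\rangle+\langle\mathsf L^*\mathsf LW_1,W_2\rangle .$$
We have $\|\mathsf L^*\Gamma\|_F\le\|\Gamma\|v$. The map $\mathsf L^*\mathsf L$ has the same nonzero eigenvalues as $\mathsf L\mathsf L^*$, which is a compression of $\Gamma\otimes\Gamma$. Hence
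$$\|\mathsf L^*\mathsf L\|\le\|\Gamma\|^2,\qquad\|\mathsf L^*\mathsf L\|_{HS}\le\|\Gamma\|_F^2 .$$

Apply (F3) to the linear terms. For the bilinear term, apply (F3) given $W_1$, and then (8). Using $C\|\Gamma\|v\sqrt{x/m}\le v^2/2+C^2\|\Gamma\|^2x/(2m)$, we obtain
$$v^2\le4\sum_{\mathcal F}T_{AB}+\frac{C}{m}\big(\|\Gamma\|_F^2\sqrt x+\|\Gamma\|^2x\big)\tag{9}$$
with probability at least $1-C\exp(-x)$. There are at most $s^s\le\exp(sL)$ partitions of $J$. With $x=2sL$, inequality (9) therefore holds for all of them with probability at least $1-C/p$.

*Step 3: the final partition.* Take $\mathcal Q$ to be the final cells in $J$, with $\Phi$ and $R$ as in B.1. The rank bound and (7) give
$$\|R-I\|_F^2\le\sum_{A\ne B}\min(|A|,|B|)\,\rho(A,B)^2\le Cs^2L/m\le Cs .$$
On $\mathcal E_0$, the block diagonal matrix $\hat\Phi^{-1/2}\Phi^{1/2}$ has squared singular values in $[2/3,2]$. Therefore
$$\|\Gamma\|_F^2\le Cs,\qquad\|\Gamma\|^2\le C(1+s^2L/m),\qquad\eta^2\le\|\mathsf MR\|_F^2\le Cv^2 .$$
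Since (M3) fails for each pair and $|\mathcal F|\le e_0$, the Cauchy–Schwarz inequality gives $\sum_{\mathcal F}T_{AB}\le700s\sqrt{e_0}\,L/m$. Substitution in (9) yields
$$\eta^2\le C\Big\{\frac{s\sqrt{e_0}\,L}{m}+\frac{s^{3/2}L}{m}+\Big(\frac{s^{3/2}L}{m}\Big)^2\Big\}\le\frac{C\Lambda L}{m},$$
where the last step uses $m\ge\Lambda L\ge s^{3/2}L$. $\blacksquare$

### B.4. Proofs of Theorem 3.4 and Corollary 3.5

Take $C_3\ge\max(C_1,36C_2)$ and $C_4=2\sqrt{C_2}$. Condition on batches 0–2, assumed to lie in $\mathcal E_0$ and in the event of Lemma 3.3. Lemma 3.1 applies. Every edge above the strength threshold lies within a cell, so $J$ contains at most $q$ cells. Put $K=s+qL\le2sL$. By the Cauchy–Schwarz inequality, (5) and (2),
$$\mathcal R(b_J)\le\sqrt{2K}\,\|b\|_\Sigma\quad\text{for all }b.\tag{10}$$

The rest is the usual argument for decomposable penalties (Negahban et al., 2012). For $z\sim N(0,\Sigma)$, the dual norm satisfies
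$$\mathcal R^*(z)\le\sqrt2\max_{A\in\mathcal P}\frac{\|\Sigma_{AA}^{-1/2}z_A\|_2}{\sqrt{|A|+L}} .$$
By (F2), $P\{\mathcal R^*(z)>\sqrt{2(1+t^2)}\}\le p^{1-t^2/2}$ for $t\ge0$. In particular, $E\mathcal R^*(z)\le C$.

Given $\epsilon^{(3)}$, the vector $\mathbf X^{(3)T}\epsilon^{(3)}/\|\epsilon^{(3)}\|_2$ has the law of $z$. Also $\|\epsilon^{(3)}\|_2\le2\sigma\sqrt m$ except with probability $\exp(-m/2)$. Taking $t=2$ gives $\mathcal R^*(\mathbf X^{(3)T}\epsilon^{(3)}/m)\le\lambda/2$ with probability at least $1-C/p$.

Let $\Delta=\hat\beta-\beta$. Optimality and the decomposition of $\mathcal R$ over $J$ and $J^c$ give
$$\frac1{2m}\|\mathbf X^{(3)}\Delta\|_2^2\le\frac{3\lambda}2\mathcal R(\Delta_J)-\frac\lambda2\mathcal R(\Delta_{J^c}).\tag{11}$$
Consequently $\mathcal R(\Delta)\le4\mathcal R(\Delta_J)\le4\sqrt{2K}\|\Delta\|_\Sigma$. The set
$$\mathcal T=\{\Sigma^{1/2}b:\|b\|_\Sigma=1,\ \mathcal R(b)\le4\sqrt{2K}\}$$
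has $w(\mathcal T)\le4\sqrt{2K}\,E\mathcal R^*(z)\le C\sqrt K$. For $C_3$ large, (F4) gives $\|\mathbf X^{(3)}\Delta\|_2^2\ge m\|\Delta\|_\Sigma^2/4$, except with probability $\exp(-cm)\le1/p$. By (10) and (11), $\|\Delta\|_\Sigma^2\le288\lambda^2K$, which is (4).

For Corollary 3.5(i), (6) covers all the added tests, so Lemma 3.2 still holds. In Case 1 of B.3, let $U_{AB}$ be the endpoints in $A$ of true edges to $B$. This gives $\eta^2\le Ce_0L/m$. For (ii), the starting cells respect $J$ and have size at most $k_*$. Case 2 uses $e_0$ only through $|\mathcal F|\le e_0$, and now $|\mathcal F|\le g$. $\blacksquare$

### B.5. A Bound for Gaussian Mixtures

The following is a standard Hermite calculation; compare Kunisky, Wein & Bandeira (2019). Suppose that the $n$ observations are standard Gaussian under $P_0$. Under $P_1$, suppose that they are independent $N(0,I+\Xi)$ given a finitely valued random matrix $\Xi$. Let $\Xi'$ be an independent copy, and let $\nu$ be the sum of the moduli of the eigenvalues of $\Xi\Xi'$. Then
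$$\operatorname{Adv}_D^2\le E\sum_{t=1}^{\lfloor D/2\rfloor}\frac{\{(n+D)\nu/2\}^t}{t!}.\tag{12}$$

To prove this, expand $F$ in orthonormal Hermite polynomials $\psi_\alpha$. This gives
$$\operatorname{Adv}_D^2=E\sum_{1\le|\alpha|\le D}(E_\Xi\psi_\alpha)(E_{\Xi'}\psi_\alpha).$$
For one observation $x$, $E_\Xi\exp(u^Tx-\|u\|_2^2/2)=\exp(u^T\Xi u/2)$. Thus $E_\Xi\psi_\alpha$ vanishes for odd $|\alpha|$, and is homogeneous of degree $t$ in $\Xi$ for $|\alpha|=2t$.

For small $z$, apply Parseval's identity to the likelihood ratios for $I+z\Xi$ and $I+z\Xi'$. Evaluating the Gaussian integral gives
$$\sum_{t\ge0}z^{2t}\sum_{|\alpha|=2t}(E_\Xi\psi_\alpha)(E_{\Xi'}\psi_\alpha)=\det(I-z^2\Xi\Xi')^{-n/2}=\exp\Big\{\frac n2\sum_{l\ge1}\frac{z^{2l}\operatorname{tr}[(\Xi\Xi')^l]}{l}\Big\}.$$
Since $|\operatorname{tr}[(\Xi\Xi')^l]|\le\nu^l$, the coefficient of $z^{2t}$ is at most that of $(1-z^2\nu)^{-n/2}$. The latter is at most $(n/2+t)^t\nu^t/t!$, which proves (12).

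In both constructions, let $j$ be the number of indices $i\le h$ for which two independent draws choose the same copy. Since $p\ge3s^3$,
$$P(j=l)\le(h/r)^l\le(2s^2/p)^l\le p^{-l/3}.\tag{13}$$
It therefore suffices to show that, given $j$, the expected sum in (12) vanishes for $j=0$ and is at most $p^{j/6}$ otherwise. Summing against (13) then gives $\sum_{l\ge1}p^{-l/6}=1/(p^{1/6}-1)$.

### B.6. Proofs of Theorem 4.2 and Corollary 4.3

On each copy of $V_i$, let $z_i$ be the mean of the $x_u$. Choose linear coordinates $y_i$ for the deviations from this mean such that $Q_i=z_i^2+\|y_i\|_2^2$, using the same choice on every copy. This change of variables does not depend on $J$, preserves polynomial degree, and makes $P_0$ standard Gaussian.

Because $H[V_i]$ is connected, summing along paths gives
$$|x_u-z_i|\le\sqrt{s/\theta}\,\|y_i\|_2\quad(u\in V_i).$$
The form $Q-\sum_iQ_i$ is a sum of $h^2$ averages of products $x_ux_v$. Replacing such a product by $z_iz_j$ changes its matrix by at most $3\sqrt{s/\theta}$ in Frobenius norm. Let $\mathbf 1$ indicate the $h$ coordinates $z_i$. The matrix of $Q$ is then
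$$I+\mathbf 1\mathbf 1^T+N,\qquad\|N\|_F\le3h^2\sqrt{s/\theta}\le1/(16h^2).$$
Thus $Q$ is positive definite. In the original coordinates its off-diagonal support is exactly $H$, which proves the assertions about the graphs. In the new coordinates the covariance on $J$ is
$$I-\frac{\mathbf 1\mathbf 1^T}{h+1}+N',\qquad\|N'\|_F\le\frac1{8h^2}.$$

The response is $Y=b\sum_iz_i+\epsilon$ and has variance 1. Moreover,
$$\operatorname{Var}\Big(\sum_iz_i\Big)\ge\frac h{h+1}-\frac1{8h}\ge\frac12,$$
so $b\le1$. The covariance of $Y$ with the coordinates of $J$ is $b\{\mathbf 1/(h+1)+N'\mathbf 1\}$.

Let $I+\Xi$ be the joint covariance of all new coordinates and $Y$. For two draws, let $\mathcal I$ index $Y$ and the $j$ common copies. Each of $\Xi,\Xi'$ is supported on $Y$ and its own chosen copies, and $\Xi_{\mathcal I\mathcal I}=\Xi'_{\mathcal I\mathcal I}$. Hence $\Xi\Xi'$ has the same nonzero eigenvalues as $\Xi_{\mathcal I\mathcal I}^2$, and $\nu=\|\Xi_{\mathcal I\mathcal I}\|_F^2$. This is zero for $j=0$. For $j\ge1$,
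$$\sqrt\nu\le\frac jh+\frac1{8h^2}+\sqrt2\Big(\frac{\sqrt j}h+\frac1{8h}\Big)\le\frac{3j}h .$$
For $2t\le D$ we have $1/t!\le D^t/(2t)!$. The sum in (12) is therefore at most
$$\exp\Big\{\frac{3j}h\sqrt{D(n+D)/2}\Big\}\le p^{j/6}.$$
This proves Theorem 4.2.

For the corollary, put $h=\lfloor\sqrt{s(d-2)}/2\rfloor$, so that $h\ge2$ and $h^2\ge sd/48$. Divide the $s$ nodes into $h$ paths, each with at least $\lfloor s/h\rfloor$ nodes. Since $(d-2)\lfloor s/h\rfloor\ge2h$, one edge can be added between every two paths while adding at most $d-2$ edges at each node. The resulting graph $H$ has maximum degree at most $d$ and a complete minor of order $h$.

Here $f=0$ and $e\le sd/2$, so Theorem 3.4 gives (i). For (ii), apply Theorem 4.2 with $D=\lfloor\ell L\rfloor$, where $\ell\to\infty$ slowly enough that $\ell n/L+\ell^2=o(sd)$. $\blacksquare$

### B.7. Proof of Theorem 4.4

Form $h$ classes, each with $r=\lfloor p/s\rfloor$ groups of size $k$. Leftover predictors are singleton groups. Choose one group uniformly from each class, and let $J$ be their union. Let $w$ have independent uniform entries $\pm k^{-1/2}$ on $J$ and vanish elsewhere, so that $\|w\|_2^2=h$. Set
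$$\Omega=I+kww^T,\qquad\beta=\sqrt{\frac{1+kh}{2h}}\;w,\qquad\sigma^2=\frac12 .$$
Then $\|\beta\|_\Sigma^2=1/2$, $\Sigma=I-\alpha ww^T$ and $\operatorname{Cov}(X,Y)=\gamma w$, where
$$\alpha=\frac k{1+kh}\le\frac1h,\qquad\gamma^2=\frac1{2h(1+kh)}\le\frac1{2kh^2}.$$

For two draws put $x=w^Tw'$. The nonzero eigenvalues of $\Xi\Xi'$ are those of
$$\begin{pmatrix}-\alpha x&\gamma\\ \gamma x&0\end{pmatrix}^2 .$$
They are squares of roots of $\mu^2+\alpha x\mu-\gamma^2x=0$. Each root satisfies
$$|\mu|^2\le2\alpha^2x^2+2\gamma^2|x|\le3x^2/h^2,$$
where we used that $x$ is an integer multiple of $1/k$. Thus $\nu\le6x^2/h^2$.

Given $j$, the variable $kx$ is a sum of $jk$ independent signs. In particular $x=0$ when $j=0$. For $2t\le D$,
$$E(x^{2t}\mid j)\le(2t-1)!!\,(j/k)^t\le\{Dj/(2k)\}^t .$$
The conditional expectation of the sum in (12) is therefore at most
$$\exp\Big\{\frac{3jD(n+D)}{2kh^2}\Big\}\le p^{j/6},$$
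because $kh^2=sh$. Summing against (13) completes the proof. $\blacksquare$

## BIBLIOGRAPHY

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Buhai, R.-D. (2025). Lasso and partially-rotated designs. arXiv:2505.11093.

Buhai, R.-D., Ding, J., & Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *Conference on Learning Theory*.

Bühlmann, P., Rütimann, P., van de Geer, S., & Zhang, C.-H. (2013). Correlated variables in regression: Clustering and sparse estimation. *Journal of Statistical Planning and Inference*, 143, 1835–1858.

Chandrasekaran, G., Meka, R., & Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chen, S. X., Zhang, L.-X., & Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association*, 105, 810–819.

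Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Dempster, A. P. (1972). Covariance selection. *Biometrics*, 28, 157–175.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Lecture Notes in Mathematics*, Vol. 1317, 84–106.

He, J. W., Ali, R. A., & Darlington, G. (2026). Proximal projection for doubly sparse regularized models. arXiv:2605.05093.

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

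Kunisky, D., Wein, A. S., & Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Negahban, S. N., Ravikumar, P., Wainwright, M. J., & Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27, 538–557.

Raskutti, G., Wainwright, M. J., & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

Ravikumar, P., Wainwright, M. J., Raskutti, G., & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 935–980.

Stephenson, M., Ali, R. A., & Darlington, G. A. (2019). Doubly sparse regression incorporating graphical structure among predictors. *The Canadian Journal of Statistics*, 47, 729–747.

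Tropp, J. A. (2012). A comparison principle for functions of a uniformly random subspace. *Probability Theory and Related Fields*, 153, 759–769.

Yu, G. & Liu, Y. (2016). Sparse regression incorporating graphical structure among predictors. *Journal of the American Statistical Association*, 111, 707–720.
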